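# A Tangent-Plane Proof of the Convergence Rate of the Bregman Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liang and Shen showed that the proximal gradient algorithm with a Bregman distance is a proximal point algorithm for a modified kernel $\ell$. They then obtained the bound $F(x_k)-F(u)\le D_\ell(u,x_0)/k$ by quoting the convergence theory of the latter algorithm. We prove their result directly, with the same hypotheses and constant. The proof rests on one fact: a concave function that touches a differentiable function from below lies under the tangent plane at the point of contact. It needs no subgradients, conjugate functions or three-point identity, and it quotes no convergence theorem. The same approach gives convergence of the iterates and the rate under backtracking line search.

**Keywords:** proximal algorithms, Bregman distance, tangent planes, line search.

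## 1 Introduction

Proximal algorithms minimize a convex function by solving a sequence of regularized subproblems. Measuring the regularization by a Bregman distance $D_h$ lets the subproblems follow the geometry of the objective and the constraints. For the problem

$$\textbf{(P1)}\qquad \min_{x\in C}\ r(x),$$

with $r$ and $C\subset\mathbb R^n$ convex, this leads to the Bregman proximal point algorithm [Censor and Zenios, 1992]:

$$\text{(PPA-}\mathcal B)\qquad x_{k+1}=\operatorname*{argmin}_{x\in C}\Big\{r(x)+\frac1{\lambda_k}D_h(x,x_k)\Big\}.\tag{1}$$

Its convergence rate was established in [Chen and Teboulle, 1993], which extended the Euclidean analysis of [Güler, 1991].

Many objectives are the sum of a differentiable loss $f$ and a non-smooth regularizer $g$:

$$\textbf{(P2)}\qquad \min_{x\in C}\ \{F(x):=f(x)+g(x)\}.$$

Linearizing $f$ at the current point gives the Bregman proximal gradient algorithm:

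$$\text{(PGA-}\mathcal B)\qquad x_{k+1}=\operatorname*{argmin}_{x\in C}\Big\{g(x)+\langle x,\nabla f(x_k)\rangle+\frac1{\gamma_k}D_h(x,x_k)\Big\}.\tag{2}$$

An $\mathcal O(1/k)$ rate for (2) is given in [Tseng, 2010] when $\nabla f$ is Lipschitz, and in [Bauschke et al., 2017] and [Lu et al., 2018] when $f$ is smooth relative to $h$. Zhou, Liang and Shen [2015] observed that (2), with constant step size $\gamma$, is an instance of (1) with the kernel $\ell=h/\gamma-f$. Lemma 3.3 of [Chen and Teboulle, 1993] then gave them three estimates, including the rate $D_\ell(u,x_0)/k$. The reduction is an identity, so the analytic work lies in the quoted lemma.

The usual short proof of such estimates combines a subdifferential optimality condition, the subgradient inequality and the three-point identity. See [Teboulle, 2018] for a survey and [Chirinos-Rodríguez et al., 2026] for a recent instance. A variant based on directional derivatives appears in [Aubin-Frankowski et al., 2022]. Other routes to $\mathcal O(1/k)$ bounds use perturbed Fenchel duality [Gutman and Peña, 2023], the five-point property [Léger and Aubin-Frankowski, 2023], or certificates found by performance estimation [Dragomir et al., 2022; Yoon et al., 2026]. The related identification of the difference-of-convex algorithm with PPA-$\mathcal B$ is developed in [Faust et al., 2023].

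Our contribution is a proof of the result of [Zhou et al., 2015] with fewer ingredients. We follow the tangent planes of $\ell$ at the iterates. One iteration amounts to subtracting $F$ from the current plane and shifting the resulting concave function vertically until it touches $\ell$ from below. The point of contact is the next iterate, so the next plane lies above this concave function. The height of the plane over any point $u$ therefore increases by at least $F(x_{k+1})-F(u)$. Since that height never exceeds $\ell(u)$, the rate follows.

Section 2 contains this proof and compares it with earlier ones. Section 3 treats line search, and Section 4 concludes.

## 2 Analyzing PGA-$\mathcal B$ through Tangent Planes

### 2.1 Preliminaries on Tangent Planes

Throughout, $C\subset\mathbb R^n$ is convex with non-empty interior. Inequalities between functions are meant pointwise on $C$.

**Definition 1 (Tangent plane and Bregman distance).** Let $\varphi:C\to\mathbb R$ be differentiable at $z\in\operatorname{int}C$. Its tangent plane at $z$ and its Bregman distance are

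$$T_z\varphi(u):=\varphi(z)+\langle u-z,\nabla\varphi(z)\rangle,\qquad D_\varphi(u,z):=\varphi(u)-T_z\varphi(u).$$

We write $T_k$ for $T_{x_k}$. A convex $\varphi$ lies above its tangent planes, that is, $D_\varphi\ge0$. The only other tool we need is the following folklore fact. It is a geometric form of the first-order optimality condition; compare [Ekeland and Temam, 1976, Chapter II].

**Lemma 1.** *Let $\varphi$ and $z$ be as in Definition 1, and let $q:C\to[-\infty,\infty)$ be concave. If $q\le\varphi$ and $q(z)=\varphi(z)$, then $q\le T_z\varphi$.*

*Proof.* Let $u\in C$ with $q(u)$ finite. For $0<t\le1$,

$$(1-t)\varphi(z)+t\,q(u)\le q\big(z+t(u-z)\big)\le\varphi\big(z+t(u-z)\big).$$

Subtract $\varphi(z)$, divide by $t$ and let $t\downarrow0$. ∎

### 2.2 Convergence of PGA-$\mathcal B$

We work in the setting of [Zhou et al., 2015].

**Assumption 1.**

1. The functions $f,g:\mathbb R^n\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous. The function $f$ is finite on $C$ and differentiable on $\operatorname{int}C$, and $g$ is finite at some point of $\operatorname{int}C$.
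2. Problem (P2) has a finite optimal value $F^*$, attained on a non-empty set $\mathcal X^*\subset C$.
3. The kernel $h:C\to\mathbb R$ is strictly convex on $C$ and continuously differentiable on $\operatorname{int}C$.

As in that paper, the iteration is assumed to be well defined: $x_0\in\operatorname{int}C$, and each subproblem has a minimizer lying in $\operatorname{int}C$. In particular, $F(x_k)$ is finite for $k\ge1$.

Their result has two parts. The first is the reduction to PPA-$\mathcal B$, for which we repeat their computation in our notation.

**Theorem 1** [Zhou et al., 2015, Theorem 1]. *Let $\gamma_k>0$ and $\ell_k:=h/\gamma_k-f$. Then step (2) is equivalent to*

$$x_{k+1}=\operatorname*{argmin}_{x\in C}\{F(x)+D_{\ell_k}(x,x_k)\}.\tag{3}$$

*Proof.* Since $F+\ell_k=g+h/\gamma_k$ and $T_k$ is linear,

$$F+\ell_k-T_k\ell_k=g+T_kf+\frac1{\gamma_k}(h-T_kh).\tag{4}$$

The left side is the objective of (3). The right side is the objective of (2) plus a constant. ∎

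The second part consists of the convergence estimates, which need the new kernel to be convex.

**Assumption 2.** There is $\bar\gamma>0$ such that $h/\gamma-f$ is convex on $C$ for every $\gamma\in(0,\bar\gamma)$.

**Theorem 2** [Zhou et al., 2015, Corollary 1]. *Let Assumptions 1 and 2 hold, let $\gamma_k\equiv\gamma\in(0,\bar\gamma)$, and put $\ell:=h/\gamma-f$. Then the iterates of PGA-$\mathcal B$ satisfy*

$$F(x_{k+1})-F(x_k)\le-D_\ell(x_k,x_{k+1}),\qquad k\ge0,\tag{5}$$

$$D_\ell(x^*,x_{k+1})\le D_\ell(x^*,x_k),\qquad k\ge0,\ x^*\in\mathcal X^*,\tag{6}$$

$$F(x_k)-F(u)\le\frac{D_\ell(u,x_0)}{k},\qquad k\ge1,\ u\in C.\tag{7}$$

*Proof.* Put $A_k:=T_k\ell$, so that $A_k\le\ell$. By (3), $x_{k+1}$ minimizes $F+\ell-A_k$, and the minimum value $m_k$ is therefore at least $F(x_{k+1})$. The concave function $A_k+m_k-F$ lies below $\ell$ and equals it at $x_{k+1}$. By Lemma 1 it lies below $A_{k+1}$. Hence

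$$F(x_{k+1})-F(u)\le A_{k+1}(u)-A_k(u)\qquad\text{for all }u\in C.\tag{8}$$

At $u=x_k$ we have $A_k(u)=\ell(u)$, so (8) is (5). At $u=x^*$ the left side is non-negative, which gives (6). Finally, the values $F(x_j)$ are non-increasing by (5), so adding (8) over the first $k$ steps gives

$$k\big(F(x_k)-F(u)\big)\le A_k(u)-A_0(u)\le\ell(u)-A_0(u)=D_\ell(u,x_0).\qquad∎$$

The proof uses only the convexity of $F$ and $\ell$ and the differentiability of $\ell$ at the iterates. It therefore also covers $\gamma=\bar\gamma$, since a pointwise limit of convex functions is convex. The point $u$ may lie on the boundary of $C$. If $F(u)=+\infty$, then (7) and (8) hold trivially.

We now compare this argument with the shortest earlier ones known to us. Inequality (8) is the classical one-step estimate of [Chen and Teboulle, 1993], written in terms of tangent planes, and summing it is also classical. The simplification is in its derivation, which usually takes three steps.

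1. Apply the subdifferential sum rule to (3) to obtain $\nabla\ell(x_k)-\nabla\ell(x_{k+1})\in\partial F(x_{k+1})$.
2. Insert this vector in the subgradient inequality for $F$.
3. Prove the three-point identity
$$\langle\nabla\ell(x_k)-\nabla\ell(x_{k+1}),u-x_{k+1}\rangle=D_\ell(u,x_{k+1})+D_\ell(x_{k+1},x_k)-D_\ell(u,x_k),$$
and use it to turn the inner product into terms that telescope.

The first two steps can be replaced by a variational inequality, proved in the same way as Lemma 1, but the third step then remains. The proof in [Aubin-Frankowski et al., 2022] instead extends Bregman distances to non-smooth functions through directional derivatives. It combines the optimality condition with the non-negativity, linearity and idempotence of these extended distances.

In our proof, Lemma 1 does the work of all three steps. Applied to $A_k+m_k-F$, its conclusion already compares two consecutive planes, so no identity is needed to make it telescope.

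Tangent planes also give convergence of the iterates. The next statement contains [Zhou et al., 2015, Corollary 2], which assumes in addition that $D_\ell(x,y_j)\to0$ implies $y_j\to x$. The redundancy of such a condition was discovered by Solodov and Svaiter [2000]. The first half of the proof is the argument of [Chen and Teboulle, 1993].

**Corollary 1.** *In the setting of Theorem 2, suppose that $C$ is closed and that, for every $x\in C$:*

1. *the sublevel sets of $D_\ell(x,\cdot)$ in $\operatorname{int}C$ are bounded;*
2. *$D_\ell(x,y_j)\to0$ whenever $y_j\in\operatorname{int}C$ and $y_j\to x$.*

*Then $\{x_k\}$ converges to a point of $\mathcal X^*$.*

*Proof.* The sequence is bounded by (6) and condition 1. Any cluster point $a$ belongs to $\mathcal X^*$, by (7) and lower semicontinuity. Thus $D_\ell(a,x_k)$ is non-increasing by (6), and it tends to zero along a subsequence by condition 2. Hence $A_k(a)\to\ell(a)$.

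If $a$ and $b$ are cluster points, then

$$\ell\Big(\frac{a+b}2\Big)\ge A_k\Big(\frac{a+b}2\Big)=\frac{A_k(a)+A_k(b)}2\longrightarrow\frac{\ell(a)+\ell(b)}2.$$

For any $\gamma'\in(\gamma,\bar\gamma)$ we have $\ell=(h/\gamma'-f)+(1/\gamma-1/\gamma')h$, so $\ell$ is strictly convex. This forces $a=b$. ∎

## 3 PGA-$\mathcal B$ with Line Search

When $\bar\gamma$ is unknown, Zhou et al. [2015] choose the step size by backtracking, extending the rule of [Beck and Teboulle, 2009]. We again assume that every subproblem encountered has a minimizer in $\operatorname{int}C$.

**Algorithm 1.** Fix $\hat\gamma>0$ and $\beta\in(0,1)$. For $k=0,1,\dots$:

1. Set $\gamma_k:=\gamma_{k-1}$, where $\gamma_{-1}:=\hat\gamma$, and compute $x_{k+1}$ from (2).
2. While $D_{\ell_k}(x_{k+1},x_k)<0$, replace $\gamma_k$ by $\beta\gamma_k$ and recompute $x_{k+1}$.

The kernel $\ell_k$ now varies with $k$ and need not be convex. We therefore follow the tangent planes of $h$.

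**Theorem 3.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy, for all $k\ge1$ and $u\in C$,*

$$F(x_k)-F(u)\le\frac{D_h(u,x_0)}{\gamma_0+\dots+\gamma_{k-1}}\le\frac{D_h(u,x_0)}{k\min\{\hat\gamma,\beta\bar\gamma\}}.\tag{9}$$

*Proof.* Every trial step size below $\bar\gamma$ is accepted. Hence each search terminates, and $\gamma_k\ge\min\{\hat\gamma,\beta\bar\gamma\}$.

Let $m_k$ be the minimum of (4) over $C$. The acceptance test gives $F(x_{k+1})\le m_k$, and evaluating (4) at $x_k$ gives $m_k\le F(x_k)$. By the right side of (4), the concave function

$$T_kh+\gamma_k(m_k-g-T_kf)$$

lies below $h$ and equals it at $x_{k+1}$. By Lemma 1 it lies below $T_{k+1}h$. Since $T_kf\le f$, we obtain

$$\gamma_k\big(F(x_{k+1})-F(u)\big)\le T_{k+1}h(u)-T_kh(u).$$

Add these inequalities over the first $k$ steps. The values $F(x_j)$ are non-increasing and $T_kh\le h$, so (9) follows. ∎

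For $\hat\gamma\ge\beta\bar\gamma$ and $u=x^*\in\mathcal X^*$, this is the bound $D_h(x^*,x_0)/(\beta\bar\gamma k)$ of [Zhou et al., 2015, Theorem 2]. The condition on the initial step size is implicit in their proof, and it cannot simply be dropped. For example, take $C=\mathbb R$, $f=h=x^2/2$, $g=0$, $\bar\gamma=1$, $x_0=1$ and $\hat\gamma<1$. Then $F(x_k)=\frac12(1-\hat\gamma)^{2k}$. For fixed $k>1/\beta$, this exceeds $1/(2\beta k)$ once $\hat\gamma$ is small enough.

## 4 Conclusion

Each step of PGA-$\mathcal B$ produces a concave function that touches the kernel from below at the next iterate. Comparing it with the tangent plane at that point gives inequality (8), from which all three estimates of Zhou, Liang and Shen follow. Applying the same comparison to $h$ in place of $\ell$ gives the rate under line search.
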